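\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Instab}{Instab}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How the arithmetic of the number of centers decides whether
$k$-means is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far one can extend the principle that too many centers make
the $k$-means algorithm unstable. For $K$ equally spaced Gaussians on the
line, with any fixed separation, we prove that the principle holds for at
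most $O(K)$ values of the number $K'$ of centers. For all other values the
algorithm has a single fixed point, so the initialization is irrelevant.
This happens whenever $K'/K$ is within $1/K$ of a large Diophantine number.
For generic cluster shapes arbitrarily close to the Gaussian the same is
true, but the algorithm is also unstable near every rational ratio
$K'/K>1$. The stable ratios then form a nowhere dense set whose complement
has finite measure.
\end{abstract}

\section{Introduction}

A common way to choose the number of clusters is to run an algorithm several
times and to prefer a number for which the runs agree. For an algorithm that
always finds the global optimum, this mainly tests whether that optimum is
unique \citep{BLP06}. \citet{BML09} proposed a different explanation for the
success of the method, based on the local optima of the actual $k$-means
algorithm; see also the survey of \citet{Lux10}.

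Their picture is as follows. The data consist of $K$ well separated clusters,
and the algorithm starts with $K'\ge K$ centers, at least one in each cluster.
They conjecture that centers tend to remain in their clusters. If $K'>K$, the
result then remembers where the extra centers were placed, and the algorithm
is unstable. They prove this for two Gaussians on the line and $K'=3$, with
infinitely many data points. They point out that their analysis fails for much
larger $K'$, and they ask for a turning point beyond which, on a finite sample,
stability returns.

We work in their setting, with equally spaced clusters of equal weight. The
separation is fixed but may be as large as one likes, and $K$ is large. It
turns out that stability depends on how well the ratio $\rho=K'/K$ can be
approximated by fractions with small denominator.

\begin{itemize}
\item If $\rho$ is Diophantine and exceeds a constant which does not depend on
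$K$, then $k$-means has exactly one fixed point (Theorem~\ref{th:stable}).
Examples are $K'=\lfloor (k+0.618\ldots)K\rfloor$ for large integers $k$. Among
\emph{all} integers $K'$, only $O(K)$ admit a second fixed point.
\item At these ratios the conjecture fails in a strong sense. Even when every
cluster receives an initial center, a typical center travels past a number of
clusters of order at least $\sqrt K$ (Corollary~\ref{cor:travel}).
\item For generic log-concave cluster shapes arbitrarily close to the Gaussian,
there is also an open set of ratios, containing every rational $\rho>1$, at
which two runs disagree on a constant fraction of the data on average
(Theorem~\ref{th:unstable}). So the bound $O(K)$ is attained. There is no single
turning point: as $K'$ grows, stability is lost and regained a number of times
that tends to infinity with $K$ (Corollary~\ref{cor:cantor}).
\end{itemize}

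The first two results include exact Gaussians. We do not know whether the
third does.

The intuition comes from a chain of springs on a periodic substrate
\citep{AL83}. The centers form the chain and the clusters form the substrate.
If their spacings are in resonance, the chain is pinned and keeps the
irregularities of its initial position. If they are far from resonance, the
forces of the clusters cancel and the chain slides, although the density has
a deep valley between any two clusters. To make this precise we view the fixed
points of $k$-means as orbits of an area-preserving twist map.

The closest uniqueness results we know are of two kinds. A log-concave density
has one fixed point for every $K'$ \citep{Fle64,Tru82,Kie83}, but our densities
have many modes. In spline approximation, the best approximation of a fixed
regular function on a compact interval is unique once there are enough knots
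\citep{BCSW78,Cho82}. There the function is fixed first, whereas we let the
number of clusters grow and keep the number of centers per cluster bounded.
Later work on $k$-means for mixtures treats convergence for $K'=K$
\citep{LZ16}, the structure of local minima \citep{QZC20}, and fixed points
created by high dimension \citep{Led26}. We know of no earlier result in which
the stability of $k$-means depends on arithmetic properties of $K'/K$.

\section{Notation and assumptions}

Fix $\sigma>0$ and $0<\eps\le\min(\sigma/2,1/4)$. Let $\varphi_\sigma$ be the
centered Gaussian density with standard deviation $\sigma$. A \emph{shape} is a
probability measure $\nu$ on $[-\eps,\eps]$, and it defines the cluster density
$g=\varphi_\sigma*\nu$. With the weak topology, the shapes form a compact metric
space. We put $\mu_k=k-\frac12$ and
\[
f(x)=\sum_{k=1}^K g(x-\mu_k),\qquad F(x)=\sum_{k\in\Z}g(x-\mu_k).
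\]
The data have density $f/K$, and $F$ has period one. The shape $\nu=\delta_0$
gives $K$ Gaussians whose means are $1/\sigma$ standard deviations apart.

The function $f$ is a mixture of the densities $\varphi_\sigma(x-\mu)$. In terms
of the posterior law of $\mu$,
\begin{equation}\label{eq:post}
(\log f)'(x)=\frac{\E[\mu\mid x]-x}{\sigma^2},\qquad
(\log f)''(x)=\frac{\Var[\mu\mid x]-\sigma^2}{\sigma^4}.
\end{equation}
The case $K=1$ shows that $g$ is log-concave. As $x\to-\infty$ we have
$\E[(\mu-\mu_1)^2\mid x]\le\eps^2+o(1)$, uniformly in $K$ and $\nu$. So there is
$X_0=X_0(\sigma)>0$ with
\begin{equation}\label{eq:tail}
(\log f)'\ge1\quad\text{and}\quad(\log f)''\le0\qquad\text{on }(-\infty,-X_0].
\end{equation}
The reflection $x\mapsto K-x$ turns statements about the left tail into
statements about the right tail.

Let $m(x,y)$ be the mean of the interval $(x,y)$ under $f$, with $m(x,x)=x$. It
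is strictly increasing in both arguments. We will often use that multiplying
a density by a nondecreasing function cannot decrease the mean of an interval.

We describe a clustering with $K'$ cells by its boundaries
$b_1\le\dots\le b_{K'-1}$, with $b_0=-\infty$ and $b_{K'}=\infty$. The initial
boundaries $b^{<0>}$ are the midpoints between consecutive initial centers. As
in \citet{BML09}, the algorithm uses exact means, so one step is
\begin{equation}\label{eq:T}
T(b)_j=\tfrac12\bigl(m(b_{j-1},b_j)+m(b_j,b_{j+1})\bigr).
\end{equation}
The map $T$ preserves the coordinatewise order. At a fixed point, each boundary
is equally far from its two adjacent centers, and we call this distance $r_j$:
\begin{equation}\label{eq:r}
r_j=b_j-m(b_{j-1},b_j)=m(b_j,b_{j+1})-b_j .
\end{equation}
Since $r_1>0$, induction shows that all cells of a fixed point have positive
length.

\begin{lemma}[Convergence]\label{lem:conv}
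The map $T$ has a smallest and a largest fixed point, and every trajectory
converges to a fixed point.
\end{lemma}

\begin{proof}
Let $v^R_j=R+j$. By \eqref{eq:post}, for all $R$ from some $R_0$ on we have
$T(v^R)<v^R$ in every coordinate. Every fixed point $b$ satisfies
$b\le v^{R_0}$. Otherwise the smallest $R$ with $b\le v^R$ gives an index with
$v^R_j=b_j=T(b)_j\le T(v^R)_j<v^R_j$. Hence the iterates of $v^{R_0}$ decrease to
the largest fixed point, the reflected vectors providing a lower bound. The
smallest fixed point is found in the same way. These comparisons also show that
trajectories are bounded and that the set of fixed points is compact.

By \eqref{eq:r}, the value $b_1$ determines $b_2,\dots,b_{K'-1}$ analytically on
an open subset of $\R$, and one analytic equation remains. Its zero set is
compact, hence finite. The $k$-means cost is continuous and decreases strictly
at each step unless $T(b)=b$. So all limit points of a trajectory are fixed
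points, and its steps tend to zero. It therefore converges.
\end{proof}

We consider two random initializations. The \emph{standard} one draws $K'$
independent points from $f/K$. The \emph{covering} one draws one point from each
cluster and $K'-K$ further points from $f/K$, all independently. Our results
hold for both. We write $\Instab(K,K')$ for the expected minimal matching
distance between the limits of two independent runs. This distance is the
probability that a data point gets different labels in the two runs, minimized
over all permutations of the labels.

\section{Stability at Diophantine ratios}

Define the set of Diophantine ratios
\[
\D=\bigl\{\rho\ge2:\ |q-n\rho|\ge q^{-3/2}\text{ for all integers }q\ge1
\text{ and }n\bigr\}.
\]
The inequality can fail only for $1\le n\le q$. Hence
\begin{equation}\label{eq:measure}
\operatorname{Leb}\bigl([2,\infty)\setminus\D\bigr)\le
\sum_{q\ge1}\sum_{n=1}^q\frac{2}{nq^{3/2}}<\infty .
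\end{equation}
For example, $\rho=k+(\sqrt5-1)/2$ lies in $\D$ for every integer $k\ge4$.
Indeed, $|q-n\rho|\ge1/(3n)$ for $n\ge1$, and $|q-n\rho|<1$ forces $q\ge3n$.

\begin{theorem}[A single fixed point]\label{th:stable}
For every $\sigma>0$ there are constants $\rho_0$, $K_0$ and $C$ such that the
following holds for every shape and every $K\ge K_0$.
\begin{enumerate}
\item If $\rho\in\D$, $\rho\ge\rho_0$ and $|K'-\rho K|\le1$, then $k$-means has
exactly one fixed point. It converges to this point from every initialization.
\item There are at most $CK$ integers $K'$ for which $k$-means has more than one
fixed point.
\end{enumerate}
\end{theorem}

The proof compares the smallest and the largest fixed point. If they differ,
log-concavity forces them to move apart in the left tail and to approach each
other in the right tail (Section~\ref{sec:tails}). Between the tails we construct
coordinates in which the cell length is almost conserved from one cell to the
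next (Section~\ref{sec:coord}). Counting cells shows that every fixed point lies
where the conservation is very accurate (Section~\ref{sec:local}). Two fixed
points which start by moving apart can then never turn around
(Section~\ref{sec:unique}).

We put $\omega=1/\rho$. Throughout the proof, $c$, $C$ and $O(\cdot)$ denote
constants and bounds that depend only on $\sigma$. The letter $\eta$ denotes a
quantity, at least $\omega$, which tends to zero as $\rho\to\infty$ in $\D$,
uniformly in $K$ and $\nu$.

\subsection{The tails}\label{sec:tails}

The second part of the next lemma is the classical argument for log-concave
densities \citep{Tru82}.

\begin{lemma}[Fixed points in the left tail]\label{lem:tails}
Let $b\le\tilde b$ be fixed points, possibly equal.
\begin{enumerate}
\item If $x\le-X_0-1$ lies in a cell of $b$ of length $\ell$, then $b$ has at
most $C_*(1+1/\ell)$ boundaries to the left of $x$. Here $C_*\ge1$ is an absolute
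constant.
\item If $\tilde b_j\le-X_0$, then $\tilde r_j\ge r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let the cell be $[b_j,b_{j+1})$ with $j\ge1$. By \eqref{eq:tail}, means under
$f$ in the tail are at least the means under the weight $e^x$. This gives
$r_i\le1$ for $i\le j$. For $2\le i\le j$, the cell $(b_{i-1},b_i)$ has length
$s=r_{i-1}+r_i\le2$, and the same comparison gives
\[
r_{i-1}-r_i\ge s\coth(s/2)-2\ge s^2/7\ge r_{i-1}r_i/2 .
\]
So $1/r_i\ge1/r_{i-1}+1/2$, and $j\le1+2/r_j$. Finally $r_j\ge\min(\ell,1)/2$,
because $f$ increases on $[b_j,b_j+1]$.

2. Log-concavity gives $m(x,y)\le m(x-s,y-s)+s$ for $s\ge0$ and
$-\infty\le x<y\le-X_0$. This proves the claim for $j=1$. Suppose that
$\tilde r_j\ge r_j$ and $\tilde b_{j+1}\le-X_0$, and write $s_i=\tilde b_i-b_i$.
The difference
\[
s'=m(\tilde b_j,\tilde b_{j+1})-m(b_j,b_{j+1})=s_j+\tilde r_j-r_j
\]
is at least $s_j$. It is also at most $\max(s_j,s_{j+1})$, with strict inequality
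if $s_{j+1}<s_j$. Hence $s_{j+1}\ge s_j$ and
$\tilde r_{j+1}-r_{j+1}=s_{j+1}-s'\ge0$.
\end{proof}

We now fix
\begin{gather*}
X=X_0+2+3\log(18C_*),\qquad \beta(x)=e^{-x}+e^{x-K},\\
J=[-X,K+X],\qquad J'=[-X-1,K+X+1].
\end{gather*}
Within distance one of $J'$, the function $f$ is bounded above and below by
positive constants, and each of its derivatives is bounded. On this set $f-F$ and
each of its derivatives are $O(\beta)$. Both $\beta$ and its integral over the
set are $O(1)$.

\subsection{An almost conserved quantity}\label{sec:coord}

By \eqref{eq:r}, the pair $(b_j,r_j)$ determines $(b_{j+1},r_{j+1})$ through the
map
\begin{equation}\label{eq:S}
(b,r)\mapsto(b^+,r^+),\qquad m(b,b^+)=b+r,\qquad r^+=b^+-b-r .
\end{equation}
We will apply the following form of the small twist theorem to the same map for
the periodic density $F$. The condition $1/\omega\in\D$ is the usual condition
$|q\omega-n|\ge\omega q^{-3/2}$ for a twist of size $\omega$.

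\begin{theorem}[Small twist theorem; \citealp{Mos62}]\label{th:moser}
For every $\alpha>0$ there are $\delta>0$ and an integer $l$, independent of
$\omega$, with the following property. Let $1/\omega\in\D$ and
\[
S(\theta,y)=\bigl(\theta+\omega y+\omega G_1(\theta,y),\ y+\omega G_2(\theta,y)\bigr),
\]
where $G_1,G_2$ have $C^l$ norm at most $\delta$ on the annulus
$(\R/\Z)\times[\frac12,\frac32]$. Suppose that every simple closed curve around
the annulus meets its image. Then there are functions $u,\kappa$ such that
$u(t)-t$ and $\kappa(t)-1$ have period one and $C^5$ norm at most $\alpha$, and
\[
S(u(t),\kappa(t))=(u(t+\omega),\kappa(t+\omega)).
\]
\end{theorem}

The first change of variables below is modeled on the one that \citet{Laz73}
used for convex billiards. Put $Z=\int_0^1F^{1/3}$.

\begin{proposition}[Coordinates]\label{prop:coord}
For large $\rho\in\D$ there are changes of variables
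$(b,r)\mapsto(\theta,y)\mapsto(t,p)$ with the following properties.
\begin{enumerate}
\item We have $\theta=\theta(b)$, $\theta'=f^{1/3}/Z$ and
$y=2r\theta'(b)/\omega$. On $J'$, $\theta(b)=b+O(1)$.
\item The variable $t$ is an increasing function of $\theta$ alone, and $p$ is
increasing in $y$. For $0\le y\le4$, the map $(\theta,y)\mapsto(t,p)$ is within
$\eta$ of $(\theta,y-1)$ in $C^1$.
\item If a fixed point has $b_j\in J'$ and $y_j\le3$, then both cells adjacent to
$b_j$ have $t$-length $\omega(y_j+O(\eta))$, and
\begin{equation}\label{eq:normal}
\begin{aligned}
t_{j+1}&=t_j+\omega\,(1+p_j+p_jA+E_1),\\
p_{j+1}&=p_j+\omega\,(p_j^2B+E_2).
\end{aligned}
\end{equation}
Here $A,B,E_1,E_2$ are functions of $(t,p)$ on the region $b\in J'$, $0\le y\le3$,
evaluated at $(t_j,p_j)$. The functions $A,B$ and their first derivatives are at
most $\eta$ in absolute value. The functions $E_1,E_2$ and their first
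derivatives are at most $\eta\beta(t)$ in absolute value.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta_F(b)=Z^{-1}\int_0^bF^{1/3}$, and normalize $\theta$ by
$\theta(K/2)=\theta_F(K/2)$. Then $\theta_F(b)-b$ is periodic, and near $J'$ the
difference $\theta-\theta_F$ and its derivatives are $O(\beta)$. This gives
part 1.

\emph{Expansion.} With $\lambda=f'(b)/f(b)$, and for small $\ell$ of either sign,
\[
m(b,b+\ell)-b=\ell\,\frac{\int_0^1sf(b+s\ell)\,ds}{\int_0^1f(b+s\ell)\,ds}
=\frac\ell2+\frac{\lambda\ell^2}{12}+O(\ell^3).
\]
So \eqref{eq:S} extends smoothly across $r=0$, and
\[
b^+=b+2r+O(r^2),\qquad r^+=r\bigl(1-\tfrac23\lambda r+O(r^2)\bigr).
\]
On the other hand, $\theta'(b^+)=\theta'(b)(1+\frac23\lambda r+O(r^2))$. The
first order terms cancel in $r^+\theta'(b^+)$. For $|y|\le4$ we obtain
\begin{equation}\label{eq:laz}
\theta^+=\theta+\omega y+\omega^2P(\theta,y),\qquad y^+=y+\omega^2Q(\theta,y),
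\end{equation}
where $P$, $Q$ and each of their derivatives are bounded uniformly in small
$\omega$. Negative values of $y$ describe the preceding cell.

The same computation for $F$, in the coordinates built from $\theta_F$, gives a
map $S$ of the form \eqref{eq:laz} with periodic functions $P_F,Q_F$. By the
implicit function theorem and Taylor's formula with integral remainder, $P$, $Q$
and their first derivatives depend in a Lipschitz way on finitely many
derivatives of the density near $b$. Hence $P-P_F$, $Q-Q_F$ and their first
derivatives are $O(\beta)$.

\emph{An invariant curve.} Let
\begin{equation}\label{eq:h}
h(x,x')=\min_a\Bigl|\int_x^{x'}(s-a)^2F(s)\,ds\Bigr|
\end{equation}
be the cost of a cell under $F$. Along the map $S$,
\[
dh(b,b^+)=F(b^+)(r^+)^2\,db^+-F(b)r^2\,db .
\]
The form $F(b)r^2\,db$ is a constant multiple of $y^2\,d\theta$. Thus $S$
preserves the area form $y\,dy\wedge d\theta$, and it preserves the area below any
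closed curve around the annulus. Such a curve must meet its image.
Theorem~\ref{th:moser} applies with $G_1=\omega P_F$ and $G_2=\omega Q_F$. It gives
$u$ and $\kappa$, with $\alpha\to0$ as $\omega\to0$. Define
\[
t=u^{-1}(\theta),\qquad p=\kappa(t)u'(t)\,\bigl(y-\kappa(t)\bigr).
\]
This map $\Xi$ differs from $(\theta,y-1)$ by $o(1)$ in $C^4$, which gives part 2.

\emph{The normal form.} Write $S(w)=w+\omega V(w)$. The identity
\[
\Xi(S(w))-\Xi(w)=\omega\int_0^1D\Xi\bigl(w+s\omega V(w)\bigr)V(w)\,ds
\]
shows that in the new coordinates $S$ reads
\[
t^+=t+\omega(1+p+R_1),\qquad p^+=p+\omega R_2,
\]
with $R_1,R_2=o(1)$ in $C^3$. On the line $p=0$ the map is $t\mapsto t+\omega$, so
$R_1$ and $R_2$ vanish there. On this line we also have
$dp\wedge dt=y\,dy\wedge d\theta$, so the Jacobian determinant of $S$ equals one.
This forces $\partial_pR_2(t,0)=0$. Hence $R_1=pA$ and $R_2=p^2B$ with $A,B=o(1)$
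in $C^1$. Replacing $P_F,Q_F$ by $P,Q$ adds terms $\omega E_1,\omega E_2$ with
$E_i=O(\omega\beta)$ in $C^1$.
\end{proof}

\subsection{Every fixed point is close to the invariant curve}\label{sec:local}

\begin{proposition}[Localization]\label{prop:local}
Let $K$ and $\rho\in\D$ be large, and let $|K'-\rho K|\le1$. For every fixed
point, all cells that meet $J$ have $t$-length between $\omega/2$ and $2\omega$.
Moreover, for all $b_j\in J$,
\[
|p_j|\le C/K+C\eta\beta(t_j)<1/4 .
\]
\end{proposition}

\begin{proof}
Let $I=t(J)$. Its endpoints are $O(1)$ and $K+O(1)$. For $t\in I$, let $L(t)$ be
the $t$-length of the cell containing $t$. Call a cell \emph{short} if its
$t$-length is at most $2\omega$. A short cell that meets $J$ lies in $J'$, and the
expansion of $m$ shows that $y\le3$ at its ends. So \eqref{eq:normal} applies to
it.

Define $z:I\to[-\frac14,\frac14]$ as follows. On a short cell, interpolate
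linearly between the values of $p$ at its ends, and clip the result to
$[-\frac14,\frac14]$. On all other cells put $z=\frac14$. If $b_j\in J$ has
$p_j\le\frac12$, then both adjacent cells are short. Hence $z$ is continuous. From
\eqref{eq:normal} we get $|z'|\le C\eta(z^2+\beta)$ almost everywhere, and
\begin{equation}\label{eq:length}
\begin{aligned}
L/\omega&\ge1+z-C\eta(|z|+\beta)&&\text{where }z>-\tfrac14,\\
L/\omega&\le1+z+C\eta(|z|+\beta)&&\text{where }z<\tfrac14.
\end{aligned}
\end{equation}
Since $|\int_s^t\beta|\le\beta(s)+\beta(t)$, Gronwall's inequality gives
\[
|z(t)|\le\bigl(|z(s)|+C\eta\beta(s)+C\eta\beta(t)\bigr)
\exp\Bigl(C\eta\Bigl|\int_s^t|z|\Bigr|\Bigr).
\]
Let $I_0=[\log K,K-\log K]$, where $\beta\le2/K$. Let $M\ge1$ be a constant to be
chosen below. If $\eta$ is small in terms of $M$, we obtain two statements.
\begin{enumerate}
\item[(a)] If $z(s)=0$ and $s$ lies between $K/2$ and $t$, then
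$|z(t)|\le C\eta\beta(t)$.
\item[(b)] If $|z(s)|\le M/K$ for some $s\in I_0$, then
$|z(t)|\le(2M+1)/K+C\eta\beta(t)$ on all of $I$.
\end{enumerate}
Indeed, these bounds hold as long as the exponential factor is at most $2$. Their
integrals over $I$ are $O(M)$, so the factor never reaches $2$.

It suffices to show that the hypothesis of (b) holds. Then $|z|<\frac14$ on $I$
for large $K$, so no clipping occurs, and \eqref{eq:length} gives the cell
lengths. If the hypothesis fails, continuity leaves two cases. In both we use that
$\int_Idt/L(t)+O(1)$ cells meet $J$, and that $|I_0|\ge K/2$.

\emph{Case 1: $z<-M/K$ on $I_0$.} By (a), $z\le C\eta\beta$ on the rest of $I$. So
$L/\omega\le1-M/(2K)$ on $I_0$, and $L/\omega\le1+C\eta\beta$ on the rest of $I$.
Integration gives $\omega K'\ge K+M/4-C$.

\emph{Case 2: $z>M/K$ on $I_0$.} Now $z\ge-C\eta\beta$ on the rest of $I$. So
$L/\omega\ge1+M/(2K)$ on $I_0$, and $L/\omega\ge1-C\eta\beta$ on the rest of $I$.
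In particular, the cells containing the endpoints of $J$ have Euclidean length at
least $c\omega$. By Lemma~\ref{lem:tails}, only $O(1/\omega)$ cells lie outside
$J$. Integration gives $\omega K'\le K-M/8+C$.

The constants $C$ do not depend on $M$. For a large enough constant $M$, both
cases contradict $|\omega K'-K|\le1$.
\end{proof}

\subsection{Uniqueness of the fixed point}\label{sec:unique}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
Suppose that the smallest fixed point $b$ differs from the largest one,
$\tilde b$. By \eqref{eq:T} and the strict monotonicity of $m$, equality at one
index would spread to its neighbors. So $b_j<\tilde b_j$ for all $1\le j<K'$. Put
\[
d_j=\tilde t_j-t_j>0,\qquad e_j=\tilde p_j-p_j .
\]

\emph{The signs at the two ends.} Let $j_0$ be the first index with
$b_{j_0}\ge-X$. We claim that $\tilde b_{j_0}\le-X_0$. By
Proposition~\ref{prop:local}, cells that meet $J$ have $\theta$-length between
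$\omega/3$ and $3\omega$. Put $a=\theta'(-X_0-1)\ge c$. Then $\tilde b$ has at
least $a/(3\omega)-1$ boundaries in $[-X_0-1,-X_0]$. By \eqref{eq:tail} and the
choice of $X$, we have $\theta'\le a/(18C_*)$ to the left of $1-X$. So the cell of
$b$ containing $-X$ has length at least $6C_*\omega/a$, and
Lemma~\ref{lem:tails} gives $j_0\le1+C_*+a/(6\omega)$. For small $\omega$ the
claim follows.

Lemma~\ref{lem:tails} now gives $\tilde r_{j_0}\ge r_{j_0}$. Together with
\eqref{eq:tail},
\[
\frac{\tilde y_{j_0}}{y_{j_0}}\ge
\Bigl(\frac{f(\tilde b_{j_0})}{f(b_{j_0})}\Bigr)^{1/3}
\ge1+\frac{\tilde b_{j_0}-b_{j_0}}3 .
\]
As $y_{j_0}\ge\frac12$, we get
$\tilde y_{j_0}-y_{j_0}\ge c(\tilde\theta_{j_0}-\theta_{j_0})$. The reflected
argument applies at the last index $j_1$ with $\tilde b_{j_1}\le K+X$, and shows
in particular that $b_{j_1}\ge K+X_0$. By part 2 of Proposition~\ref{prop:coord},
\begin{equation}\label{eq:ends}
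e_{j_0}\ge c\,d_{j_0}>0,\qquad e_{j_1}\le-c\,d_{j_1}<0 .
\end{equation}

\emph{The sign cannot change.} For $j_0\le j\le j_1$, both $b_j$ and $\tilde b_j$
lie in $J$. Put $\tau_j=\omega(j-j_0)$ and $\beta_j=\beta(\tau_j)$. Summing the
first line of \eqref{eq:normal} and using Proposition~\ref{prop:local}, we see
that $t_j$ and $\tilde t_j$ are $\tau_j+O(1)$. In particular $\tau_{j_1}=K+O(1)$.
On the segment from $(t_j,p_j)$ to $(\tilde t_j,\tilde p_j)$ we therefore have
$\beta\le C\beta_j$ and $|p|\le C(K^{-1}+\beta_j)$. The mean value theorem gives
\begin{align}
|d_{j+1}-d_j|&\le C\omega\bigl(|e_j|+(K^{-1}+\beta_j)\,d_j\bigr),\label{eq:d}\\
|e_{j+1}-e_j|&\le C\eta\omega\bigl((K^{-1}+\beta_j)|e_j|
+(K^{-2}+\beta_j)\,d_j\bigr).\label{eq:e}
\end{align}
Let $j_*=\lfloor(j_0+j_1)/2\rfloor$. For $j\le j_*$ we have
$\beta_j\le C\exp(-\tau_j)$. Suppose that $|e_i|\le2e_{j_0}$ for all
$j_0\le i<j$, where $j\le j_*$. Since $\sum_i\omega(K^{-1}+\beta_i)\le C$,
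inequalities \eqref{eq:ends} and \eqref{eq:d} give
$d_i\le C(1+\tau_i)e_{j_0}$ for these $i$. Then \eqref{eq:e} yields
\[
\frac{|e_j-e_{j_0}|}{e_{j_0}}\le C\eta\sum_{i=j_0}^{j_*}\omega
\Bigl(\frac1K+\frac{1+\tau_i}{K^2}+(1+\tau_i)\exp(-\tau_i)\Bigr)\le C\eta .
\]
For small $\eta$ this is less than $\frac12$. By induction, $e_{j_*}>0$.

For small $\omega$, inequalities \eqref{eq:d} and \eqref{eq:e} also hold with
$d_{j+1},e_{j+1}$ in place of $d_j,e_j$ on the right, after increasing $C$. So we
can run the same induction backwards from $j_1$. It gives $e_{j_*}<0$, a
contradiction. With Lemma~\ref{lem:conv}, this proves part 1.

For part 2 we may assume $\rho_0\ge2$. If $K'\ge\rho_0K$ admits two fixed points,
then the interval $[K'/K,(K'+1)/K)$ is disjoint from $\D$. These intervals are
pairwise disjoint and have length $1/K$. By \eqref{eq:measure}, there are $O(K)$
of them.
\end{proof}

Below we repeatedly use one fact about both initializations. The number of
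initial centers in a set $W$ is a sum of independent Bernoulli variables with mean
$(K'/K)\int_Wf$.

\begin{corollary}[Centers leave their clusters]\label{cor:travel}
Fix $\rho\in\D$ with $\rho\ge\rho_0$. Let $K'=\lfloor\rho K\rfloor$ and
$1\le s_K=o(\sqrt K)$. As $K\to\infty$, the expected fraction of centers that end
within distance $s_K$ of their initial position tends to zero.
\end{corollary}

\begin{proof}
The algorithm preserves the order of the centers, and the limit $c_j$ of the
$j$th center is not random. Fix $\alpha>0$ and consider
$\alpha K'\le j\le(1-\alpha)K'$. With probability tending to one, the $j$th
initial center lies in $[\alpha K/2,(1-\alpha/2)K]$. So we only need to treat
$c_j\in[\alpha K/3,(1-\alpha/3)K]$. By Markov's inequality, with probability
tending to one the interval $[c_j-s_K,c_j+s_K]$ contains at most
$s'=s_K^{1/2}K^{1/4}$ initial centers. If the $j$th is among them, then the number
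of initial centers to the left of this interval lies in $[j-s',j]$. That number
has variance of order $K$, and $s'=o(\sqrt K)$. By the Berry--Esseen theorem, the
probability tends to zero uniformly in $j$. Now let $\alpha\to0$.
\end{proof}

\section{Instability near rational ratios}

One might suspect that the Diophantine condition is an artifact of the proof, and
that all large ratios are stable. The next theorem shows that the condition cannot
be removed. We call a property \emph{generic} if it holds on a countable
intersection of open dense sets of shapes. By Baire's theorem such a set is dense,
so it contains shapes arbitrarily close to the Gaussian one.

\begin{theorem}[Instability on an open dense set]\label{th:unstable}
Fix $\sigma$ and $\eps$. For a generic shape there is an open set
$U\subset(1,\infty)$, containing every rational number greater than one, such that
\[
\liminf\Instab(K,K')>0\qquad\text{whenever }K\to\infty\text{ and }K'/K\to\rho\in U .
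\]
\end{theorem}

Like \citet{BML09}, we use regions that the algorithm cannot leave. Ours are
bounded by barriers that are close together at one index and spread out linearly
on both sides. We first construct such barriers for $F$
(Section~\ref{sec:barriers}). A random initialization has sublinear fluctuations,
so it fits between them. Hence the final clustering remembers how many centers
each long window received (Section~\ref{sec:memory}). In this section constants
may also depend on $\nu$ and $\rho$.

\subsection{Construction of barriers}\label{sec:barriers}

A \emph{chain} is a sequence $(v_j)_{j\in\Z}$ whose gaps $v_{j+1}-v_j$ lie in a
compact subset of $(0,\infty)$. Let $m_F$ denote means under $F$, and let $T_F$ act
on chains by \eqref{eq:T} with $m_F$ in place of $m$.

\begin{definition}
A chain $v$ is an \emph{upper barrier} for $\omega$ if, for some $\delta>0$ and
all $j$,
\[
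T_F(v)_j\le v_j-\delta\qquad\text{and}\qquad v_j\ge\omega j+\delta|j| .
\]
A chain $w$ is a \emph{lower barrier} if, for some $\delta>0$ and all $j$,
$T_F(w)_j\ge w_j+\delta$ and $w_j\le\omega j-\delta|j|$.
\end{definition}

The positive function $F$ depends continuously on $\nu$ in the supremum norm. So a
barrier remains a barrier under small changes of $\nu$ and $\omega$.

The cost $h$ in \eqref{eq:h} is of class $C^2$. It satisfies
$h(x+1,x'+1)=h(x,x')$ and tends to infinity with $|x'-x|$. For $x\ne x'$,
\[
\partial_1\partial_2h(x,x')=
-\frac{2F(x)F(x')\,|m_F-x|\,|x'-m_F|}{|\int_x^{x'}F|}<0 ,
\]
where $m_F$ is the mean of the interval between $x$ and $x'$. Hence the theory of
\citet{AL83} and \citet{Mat82} applies to $h$. For strictly increasing sequences,
its stationarity equation is $T_F(a)=a$. We need the following facts; see
\citet[Sections 3 and 5]{Ban88}.

\begin{theorem}[Aubry--Mather theory]\label{th:am}
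Let $\omega=n/q>0$ be in lowest terms. Among the sequences with $a_{j+q}=a_j+n$,
the cost $\sum_{j=1}^qh(a_{j-1},a_j)$ attains its minimum. Any two distinct
minimizers are strictly ordered. Suppose that $a<a'$ are minimizers with no other
minimizer between them. Then there are sequences $x^+,x^-$ between $a$ and $a'$
such that $x^\pm_j-a_j\to0$ as $j\to\mp\infty$ and $x^\pm_j-a'_j\to0$ as
$j\to\pm\infty$. The minimizers and the sequences $x^\pm$ are strictly increasing
and fixed by $T_F$.
\end{theorem}

\begin{proposition}[Barriers are generic]\label{prop:barriers}
For each rational $\omega>0$, the shapes that admit an upper barrier form an open
dense set. The same is true for lower barriers.
\end{proposition}

\begin{proof}
We only have to prove density. Start from a shape $\nu$ that dominates a positive
multiple of Lebesgue measure on $[-\eps,\eps]$. Such shapes are dense. For small
$\xi\in C[-\eps,\eps]$ we may replace $\nu$ by $\nu+\xi(s)\,ds$, since normalizing
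does not change any mean. This replaces $F$ by $F+G\xi$, where
\[
G\xi(x)=\sum_{k\in\Z}\int_{-\eps}^{\eps}\varphi_\sigma(x-\mu_k-s)\,\xi(s)\,ds .
\]
The range of $G$ is dense in $L^2(\R/\Z)$. Indeed, if $\chi$ is orthogonal to it,
then the analytic function $\varphi_\sigma*\chi$ vanishes on an interval, hence
everywhere. So all Fourier coefficients of $\chi$ vanish.

\emph{Step 1: making the set of minimizers discrete.} We follow an idea of
\citet{Man96}. The minimal cost in Theorem~\ref{th:am} is a bounded concave
function of $\xi$ on a small ball. By Mazur's theorem, a continuous concave
function on an open ball of a separable Banach space is G\^ateaux differentiable
on a dense set \citep[Theorem 1.20]{Phe93}. We move to such a point and again call
the density $F$.

For a minimizer $a$ with cell means $c_j$, put
\[
D_a(x)=\sum_{k=0}^{n-1}\min_j\,(x+k-c_j)^2 .
\]
Keeping the cells and the centers fixed shows that $\xi\mapsto\int_0^1D_a\,G\xi$
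is a supergradient of the minimal cost. The supergradient is unique and $G$ has
dense range, so all minimizers have the same $D_a$. The derivative of $D_a$ jumps
exactly on $\{a_j:j\in\Z\}+\Z$, because all jumps of the summands are negative.
Hence all minimizers take their values in one set that is finite modulo one. As
they are strictly ordered, we can list them as $\dots<a^0<a^1<\dots$, with
$a^{i+M}=a^i+1$ for some $M\ge1$.

Choose the sequences $x^{i,\pm}$ of Theorem~\ref{th:am} between $a^i$ and
$a^{i+1}$, in such a way that $x^{i+M,\pm}=x^{i,\pm}+1$. Their gaps lie in a common
interval $[\ell_0,\ell_1]$ with $\ell_0>0$. Let $\Sigma$ be the set of all entries
of all $a^i$ and $x^{i,\pm}$. Modulo one, it can accumulate only at entries of the
$a^i$. So $\Sigma$ is periodic, closed and countable, and hence nowhere dense.

\emph{Step 2: pushing all means to the left.} There is a smooth function $\psi$ of
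period one with $\psi'=1$ on $\Sigma$ and $|\psi|\le\ell_0/4$. To construct it, cut
$[0,1]$ into intervals of length at most $\ell_0/4$. In each interval choose a
smooth nonnegative bump that avoids $\Sigma$ and whose integral equals the length
of the interval. Let $\psi(0)=0$, and let $\psi'$ be one minus the sum of the
bumps.

For every cell $(x,x')$ of one of the sequences $x^{i,\pm}$, integration by parts
gives
\[
-\int_x^{x'}\bigl(s-m_F(x,x')\bigr)\psi''(s)\,ds
=-(x'-x)+\psi(x')-\psi(x)\le-\ell_0/2 .
\]
Choose $\xi$ with $G\xi$ so close to $-\psi''$ in $L^2$ that
$\int_x^{x'}(s-m_F(x,x'))\,G\xi(s)\,ds\le-\ell_0/4$ for all these cells. Put
$\hat F=F+\gamma G\xi$, with $\gamma>0$ as small as we like. Under $\hat F$, the
mean of every such cell moves to the left by at least some $\delta_0>0$. Therefore
\begin{equation}\label{eq:super}
T_{\hat F}(x^{i,\pm})_j\le x^{i,\pm}_j-\delta_0\qquad\text{for all }i,j .
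\end{equation}

\emph{Step 3: gluing.} Let $L$ be a large multiple of $q$, and put $L_i=(2i+1)L$.
For $i=0,1,2,\dots$ define
\[
v_j=\begin{cases}
x^{i,+}_{j-L_i}+\omega L_i&\text{if }2iL\le j<(2i+2)L,\\[1mm]
x^{i,-}_{j+L_i}-\omega L_i&\text{if }-(2i+2)L\le j<-2iL .
\end{cases}
\]
Each $\omega L_i$ is an integer, so each shifted sequence satisfies
\eqref{eq:super}. Near a junction $j=\pm2iL$, both adjacent pieces tend to $a^i$ as
$L\to\infty$, uniformly in $i$. For large $L$, the sequence $v$ is thus a chain
with $T_{\hat F}(v)_j\le v_j-\delta_0/2$. On the pieces with index $i$ we have
\[
v_j\ge a^i_j\ge\omega j+i/M-C\ge\omega j+|j|/(2LM)-C-1 .
\]
After adding a large integer, $v$ is an upper barrier for $\hat F$.

For a lower barrier, take $\gamma<0$ in Step 2. In Step 3, descend through
$a^0,a^{-1},a^{-2},\dots$ in both directions.
\end{proof}

\subsection{Barriers preserve the initial configuration}\label{sec:memory}

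Let $N^0(x)$ and $N^\infty(x)$ be the numbers of initial and final boundaries in
$(-\infty,x]$. The next proposition is a weak form of the conjecture of
\citet{BML09}: the net flow of centers through a point stays bounded.

\begin{proposition}[Few centers pass a given point]\label{prop:flow}
Suppose that both barriers exist for $\omega=1/\rho$, where $\rho>1$. Let
$K\to\infty$ and $K'/K\to\rho$. For every $\alpha>0$ there is $R$ such that, for
all large $K$ and all integers $x\in[K/4,3K/4]$,
\[
\mathbb P\bigl(|N^\infty(x)-N^0(x)|>R\bigr)\le\alpha .
\]
\end{proposition}

\begin{proof}
Let $v,w$ be the barriers, with a common $\delta$. Fix an integer
$x\in[K/5,4K/5]$ and put $i=N^0(x)$. With probability tending to one,
$i=\rho x+o(K)$ and all initial centers lie in $[-\log K,K+\log K]$. For $x'$ in
this range, the expected number of initial centers between $x$ and $x'$ is
$(\rho+o(1))|x'-x|+O(1)$. The numbers of centers and of boundaries in an interval
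differ by at most two.

Fix $\delta'>0$. Bernstein's inequality and a union bound over integers $x'$ show
that
\[
|N^0(x')-N^0(x)-\rho(x'-x)|\le R_1+\delta'|x'-x|
\]
holds throughout the range, except with probability at most
$C\sum_{k\ge0}e^{-c(R_1+\delta'k)}$. Here $c,C$ depend on $\delta'$, and
monotonicity extends the bound from integer to real $x'$. Take $\delta'$ small,
then $R_1$ large, and put $x'=b^{<0>}_j$. We obtain an integer $R_2$ such that,
with probability at least $1-\alpha/4$,
\[
|b^{<0>}_j-x-\omega(j-i)|\le R_2+\delta|j-i|\qquad\text{for }1\le j<K' .
\]
On this event $b^{<0>}\le\bar v$, where $\bar v_j=x+R_2+v_{j-i}$.

We claim that $T(\bar v)\le\bar v$ for large $K$, where $T$ acts on the coordinates
$1,\dots,K'-1$. The linear growth of the barrier and $i=\rho x+o(K)$ give
$\bar v_0\ge cK$ and $\bar v_{K'-1}\ge K+cK$. Let
$f^-=\sum_{k\le K}g(\cdot-\mu_k)$. By \eqref{eq:post}, a ratio of two Gaussian
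mixtures is increasing if all means of the numerator exceed all means of the
denominator. So $F/f^-$ is increasing. For the same reason $(f^--f)/f$ is
decreasing, and hence it tends to zero uniformly on $[cK,\infty)$. It follows that
\[
m(\bar v_{j-1},\bar v_j)\le m_F(\bar v_{j-1},\bar v_j)+o(1)
\qquad\text{uniformly in }j\ge1 .
\]
For the first cell, replacing $\bar v_0$ by $-\infty$ only lowers the mean. For the
last cell, \eqref{eq:post} gives $m(\bar v_{K'-1},\infty)=\bar v_{K'-1}+o(1)$. Thus
$T(\bar v)_j\le T_F(\bar v)_j+o(1)\le\bar v_j$, as claimed.

As $T$ preserves order, the whole trajectory stays below $\bar v$. The reflected
argument keeps it above $(x-R_2+w_{j-i})_j$. Taking $j=i$, we find an integer $R_3$
such that the final boundary with index $N^0(x)$ lies in $(x-R_3,x+R_3)$, with
probability at least $1-\alpha/3$.

Now let $x\in[K/4,3K/4]$ and apply this at $x-R_3$ and at $x+R_3$. With probability
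at least $1-2\alpha/3$,
\[
N^0(x-R_3)\le N^\infty(x)\le N^0(x+R_3).
\]
The difference of the outer terms has bounded expectation. Markov's inequality
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unstable}]
Let $U$ be the set of $\rho>1$ such that both barriers exist for $1/\rho$. It is
open. By Proposition~\ref{prop:barriers}, for a generic shape it contains every
rational number greater than one. Fix $\rho\in U$.

Consider a window $(x,x+L]\subset[K/4,3K/4]$ with integer endpoints. Let $n_1,n_2$
be the numbers of final boundaries in it for two independent runs. The numbers of
initial centers in the window are independent between the runs. For large $K$ they
have mean $\rho L+O(1)$ and variance of order $L$. By Proposition~\ref{prop:flow},
they differ from $n_1,n_2$ by amounts that are bounded in probability, uniformly in
$L$. By the Berry--Esseen theorem we can therefore fix $L$ such that, for all large
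$K$, with probability at least $\frac12$,
\[
|n_1-n_2|\ge3\qquad\text{and}\qquad n_1,n_2\le2\rho L .
\]
By symmetry, with probability at least $\frac14$ we have $n_2+3\le n_1\le2\rho L$.
Call the window \emph{good} in this case.

In a good window, the first run has $n_1-1\ge n_2+2$ complete cells, while at most
$n_2+1$ cells of the second run meet the window. So every matching of the labels
pairs one of these complete cells with a cell disjoint from it.

It remains to bound the mass of that cell. On the window, $f$ lies between two
positive constants. So the mean of any subinterval of length $\ell$ is at distance
at least $c\ell$ from both of its ends. The boundaries of the first run cut the
window into at most $2\rho L+1$ pieces, one of which has length at least
$L/(2\rho L+1)$. By \eqref{eq:r}, $r_j\ge c$ at a boundary adjacent to this piece.
Also by \eqref{eq:r}, the values $r_j$ at consecutive boundaries in the window have
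bounded ratios. Hence every complete cell in the window has length at least a
positive constant depending on $L$, and probability at least $c_L/K$ with $c_L>0$.

There are at least $K/(3L)$ disjoint windows, and each good one contributes at
least $c_L/K$ to the minimal matching distance. So $\Instab(K,K')\ge c_L/(12L)$ for
large $K$.
\end{proof}

\begin{corollary}[The set of stable ratios]\label{cor:cantor}
For a generic shape the following statements hold.
\begin{enumerate}
\item The set of $\rho>1$ with $\Instab(K,\lfloor\rho K\rfloor)\to0$ as
$K\to\infty$ is nowhere dense. Its complement in $(1,\infty)$ has finite Lebesgue
measure.
\item The number of integers $K'>K$ with $\Instab(K,K')>0$ is of order exactly $K$.
\item The number of times the sequence $K'\mapsto\Instab(K,K')$ switches between
zero and positive values tends to infinity with $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
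The set in part 1 contains $\D\cap[\rho_0,\infty)$ and is disjoint from the open
dense set $U$. Now use \eqref{eq:measure}. The upper bound in part 2 is in
Theorem~\ref{th:stable}. For the lower bound, fix a compact interval of positive
length in $U$. By Theorem~\ref{th:unstable} and compactness, for large $K$ the
instability is positive whenever $K'/K$ lies in this interval. For part 3, apply
the two theorems to an arbitrarily long increasing list of ratios, taken
alternately from $\D\cap[\rho_0,\infty)$ and from the rationals.
\end{proof}

\section{Conclusions and outlook}

\citet{BML09} showed that one extra center can be detected by instability. We have
shown how far this principle can be extended for a regular row of clusters. At any
fixed separation it holds for at most $O(K)$ values of $K'$, whatever the
initialization scheme, and for generic shapes this order is attained. It already
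fails with a bounded number of centers per cluster. This does not contradict their
propositions, which concern $K=2$ and $K'\le3$. It does show that perfect stability
need not indicate the true number of clusters, and that in general no threshold on
$K'/K$ separates the stable from the unstable regime.

On the technical side, the contrast between sliding and pinned chains is classical
\citep{AL83}, and so is the use of sub- and supersolutions for monotone recurrences
\citep{Ang90}. Two further steps were needed for $k$-means. An invariant curve of
the periodic problem gives a continuum of infinite fixed chains, and we had to show
that the Gaussian tails of the finite mixture select exactly one fixed point,
uniformly in $K$. In the other direction, the barriers had to be created by
changing only the cluster shape, and then turned into a lower bound on the matching
distance under random initialization.

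Several questions remain. Theorem~\ref{th:unstable} does not name a particular
shape, and it is open whether the Gaussian itself has barriers at a dense set of
ratios. We have not estimated $\rho_0$, and we expect it to grow quickly with the
separation. Finally, our results concern equally spaced clusters, exact means and an
algorithm that is run to convergence. It would be interesting to know how much
irregularity or sampling noise the stable ratios can tolerate.

\end{document}
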